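\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Random truncations and large deviations]
{Random truncations of Fourier matrices and large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60F10, 15B34, 11B30}
\keywords{Random matrices, discrete Fourier transform, Hadamard matrices, large deviations, Hausdorff--Young inequality}

\begin{abstract}
Let $U$ be a deterministic unitary matrix of size $n$ with entries of modulus at most $n^{-1/2+o(1)}$. Keep each row with probability $s$ and each column with probability $t$, independently, where $s+t<1$. We prove that the upper tail exponent of the norm of the resulting matrix is given by a deterministic variational problem, up to an arbitrarily small shift of the level, as long as this exponent is at most $n^{1-\gamma}$ for some $\gamma>0$. For the discrete Fourier matrix we deduce a large deviation principle at speed $\sqrt n$, along the primes and along the even powers of any fixed integer. Above an explicit level, which for a range of $(s,t)$ is the spectral edge itself, we compute the smallest rate that Hadamard matrices can have. At such a level, Fourier matrices attain this rate if and only if the underlying groups have subgroups of a prescribed order, proportional to $\sqrt n$, and for prime $n$ the rate is larger by a factor at least $3^{3/4}/2$.
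\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be a unitary matrix of size $n\times n$, and let $\mathcal U^{s,t}$ be what remains when each row is kept with probability $s$ and each column with probability $t$. Farrell \cite{Far} proved that the singular values of $\mathcal U^{s,t}$ have the same limiting distribution for the discrete Fourier (DFT) matrix as for a Haar distributed matrix. Donati-Martin and Rouault \cite{DR} (see also \cite{BDR}) then looked for the order at which the two models can be told apart. For the Frobenius norm of $\mathcal U^{s,t}$, they found that the leading fluctuations coincide and that a difference appears at the next order.

Here we ask the same question about the operator norm. This statistic measures the uncertainty principle for two random sets: for the DFT, it is close to $1$ exactly when some signal supported on one set has nearly all of its spectrum in the other \cite{DS,CRT}. In the Haar model with $s+t<1$, the norm converges to the edge of the limiting distribution \cite{Col}, and by concentration of measure it exceeds this edge by a fixed amount with probability at most $e^{-cn}$. For the DFT and uniformly random sets of total size at most $c(\varepsilon)n$, Tropp \cite[Th.~9]{Tro} proved that the squared norm exceeds $1/2$ with probability at most $\exp(-n^{1/2-\varepsilon})$. He observed that the Dirac comb prevents any improvement of the power $1/2$, and found the limit of the norm numerically. The convergence to this limit is among the open problems listed by Kunisky \cite{Kun}.

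We determine the exponent of these probabilities, constant included. Here is the simplest case. Let $s=t<1/2$ and $\max\{1-s,\,s+\sqrt{s(1-s)}\}<p<1$. If $n\to\infty$ through perfect squares, the DFT satisfies
\begin{equation}\label{example}
-\frac1{\sqrt n}\log\PP\Big(\|\mathcal U^{s,s}\|\ge p-s+\frac{s(1-s)}{p-s}\Big)
\longrightarrow 2\Big(p\log\frac ps+(1-p)\log\frac{1-p}{1-s}\Big).
\end{equation}
When $s\ge(5-\sqrt5)/10\approx0.276$, this covers every level strictly between the edge $2\sqrt{s(1-s)}$ and $1$. No sequence of Hadamard matrices has a smaller exponent. For the DFT, \eqref{example} holds along a sequence of integers $n$ if and only if they have divisors asymptotic to $\sqrt n$. It is thus true for $n=4^k$ and false for $n=2\cdot4^k$. Along the primes there is again a large deviation principle at speed $\sqrt n$. Its rate is given by a time--frequency concentration problem in the continuum, and at the above levels it is larger by more than $13\%$. Large deviations therefore distinguish the DFT from a Haar matrix by their speed, and one DFT from another by their rate. We know of no earlier large deviation principle for this model.

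These results come from a variational formula valid for all flat unitary matrices. Its proof uses a covering argument in the spirit of the theory of nonlinear large deviations \cite{CD,Eld,Aug}. The usual mean-field approximation, which replaces the Bernoulli variables by their tilted means, does not apply here, since their fluctuations contribute to the norm at leading order. The main step is to show that this contribution amounts to an explicit change of variable, even on events of very small probability.

The paper is organized as follows. Sec.~2 introduces the statistics and the rate functions. Sec.~3 contains the statements and Sec.~4 their proofs. The moment estimates are gathered in Sec.~5. The Appendix proves a restricted isometry property for alternating products of $U$, $U^*$ and the centered selection matrices.

\section{Notations}

Throughout, $s,t\in(0,1)$ are fixed with $s+t<1$, and $n\to\infty$ along an infinite set of integers. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $\|\cdot\|$ for Euclidean and operator norms, $\sr$ for the spectral radius, $D_y$ for the diagonal matrix with diagonal $y$, and $y_+$ for the positive part of $y$. The symbol $\one_S$ denotes both an indicator and the associated coordinate projection.

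\subsection{The main statistics}

Let $U=U^{(n)}\in\mathbb U(n)$ be deterministic and let $\kappa=\max_{i,j}|U_{ij}|$. We say that $U$ is \emph{flat} if $\kappa\le n^{-1/2+o(1)}$, and \emph{Hadamard} if $\kappa=n^{-1/2}$. The Fourier matrix of an abelian group $\Gamma$ of order $n$ is the Hadamard matrix
\[F=\big(n^{-1/2}\,\overline{\chi(g)}\big)_{g\in\Gamma,\,\chi\in\widehat\Gamma}.\]
The group $\Z_n=\Z/n\Z$ gives the DFT, and $\Z_2^k$ gives the Walsh matrix.

Let $R_i,C_j$, $1\le i,j\le n$, be independent and uniform on $[0,1]$. Let $P$ and $Q$ be the diagonal matrices with entries $\one_{R_i\le s}$ and $\one_{C_j\le t}$. Our statistic is
\[\Lambda=\|\mathcal U^{s,t}\|^2=\|PUQ\|^2.\]
It is a function of the vector $\xi\in\R^N$, $N=2n$, with coordinates
\[\xi_i=\frac{\one_{R_i\le s}-s}{\sqrt{s(1-s)}},\qquad
\xi_{n+j}=\frac{\one_{C_j\le t}-t}{\sqrt{t(1-t)}}.\]
Set
\[m_s=\sqrt{\frac{1-s}s},\qquad \alpha_s=m_s-\frac1{m_s}=\frac{1-2s}{\sqrt{s(1-s)}},\qquad \bar\mu=m_sm_t>1.\]
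We regard $\PP$ as the law of $\xi$ on $\Omega=\{-1/m_s,m_s\}^n\times\{-1/m_t,m_t\}^n$. The levels of $\Lambda$ are parametrized by the increasing function
\begin{equation}\label{xmu}
x(\mu)=s+t-2st+\sqrt{st(1-s)(1-t)}\,\big(\mu+\mu^{-1}\big),\qquad\mu\ge1.
\end{equation}
We have $x(\bar\mu)=1$, and $x_+:=x(1)=\big(\sqrt{s(1-t)}+\sqrt{t(1-s)}\big)^2$ is the right edge of the generalized Kesten--McKay (or MANOVA) distribution.

\subsection{Profiles and rate functions}

For $u\in[-1/m_s,m_s]$, let
\[h_s(u)=p\log\frac ps+(1-p)\log\frac{1-p}{1-s},\qquad p=s+u\sqrt{s(1-s)}.\]
A \emph{profile} is a point $y=(a,b)$ of the convex hull of $\Omega$, with $a,b\in\R^n$. The product measure on $\Omega$ with mean $y$ has relative entropy
\[H(y)=\sum_ih_s(a_i)+\sum_jh_t(b_j)\]
with respect to $\PP$. For $y\ge0$ and $1\le\mu\le\bar\mu$, define
\begin{equation}\label{Phi}
\begin{gathered}
M(y)=M(a,b)=\|D_a^{1/2}UD_b^{1/2}\|^2,\\
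\Phi_n(\mu)=\min\{H(y):\ y\ge0\text{ a profile},\ M(y)\ge\mu\}.
\end{gathered}
\end{equation}
Since $M(a,b)=\|D_a^{1/2}UD_bU^*D_a^{1/2}\|$, the function $M$ is nondecreasing, subadditive and homogeneous in $b$, and likewise in $a$. In particular, a minimizer in \eqref{Phi} has $M(y)=\mu$.

To \emph{trim} a profile at level $\eta$ is to replace by $0$ its coordinates of modulus at most $\eta$. This does not increase $H$. Since $h_s(u)\ge2s(1-s)u^2$, it leaves at most $CH(y)/\eta^2$ nonzero coordinates. If $y\ge0$, it decreases $M$ by at most $C\eta$. Moreover, for $a,b$ supported on $S,T$, the Frobenius norm gives
\begin{equation}\label{frob}
M(a,b)\le\bar\mu\,\kappa^2|S||T|.
\end{equation}
Trimming at a small fixed level, we obtain
\begin{equation}\label{floor}
\Phi_n(\mu)\ge c/\kappa\qquad(1\le\mu\le\bar\mu).
\end{equation}

Two limiting rates will appear. The first is
\[J(\mu)=2\min\Big\{\sqrt{h_s(u)h_t(v)}:\ 0<u\le m_s,\ 0<v\le m_t,\ uv=\mu\Big\}.\]
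Let $\mu_0=\max\{1,\alpha_s\alpha_t\}$, so that $\mu_0<\bar\mu$. For $\mu_0<\mu<\bar\mu$, the minimum is attained at a unique pair $(u,v)$ (see Lemma \ref{calc}), and we put
\[\ell(\mu)=\sqrt{h_t(v)/h_s(u)}.\]

For the second, give $\R\times\Z_q$ the measure equal to $q^{-1/2}dx$ on each copy of $\R$. Let $\mathcal F_q$ be the unitary Fourier transform of this group, with kernel $e^{-2\ii\pi(xx'+kk'/q)}$. We set
\[\varphi_\infty(\mu)=\inf\Big\{\int h_s(a)+\int h_t(b):\ \|a^{1/2}\mathcal F_q\,b^{1/2}\|^2\ge\mu\Big\}.\]
The infimum runs over all $q\ge1$ and all compactly supported step functions $a,b$ on $\R\times\Z_q$ with $0\le a\le m_s$ and $0\le b\le m_t$. Indicators of long intervals show that $\varphi_\infty(\mu)<\infty$ for $\mu<\bar\mu$.

\section{Large deviations}

We write $L_n(\mu)=-\log\PP\big(\Lambda\ge x(\mu)\big)$, and begin with the variational formula.

\begin{thm}\label{general}
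Let $U$ be flat, and let $0<\gamma<1$ and $1<\mu\le\bar\mu$.
\begin{enumerate}
\item For every $\mu'\in(1,\mu)$,
\[L_n(\mu)\ge(1-o(1))\min\{\Phi_n(\mu'),\,n^{1-\gamma}\}.\]
\item If $\Phi_n(\mu)\le n^{1-\gamma}$, then for every $\varepsilon>0$,
\[-\log\PP\big(|\Lambda-x(\mu)|\le\varepsilon\big)\le(1+o(1))\,\Phi_n(\mu).\]
\end{enumerate}
\end{thm}

The next result identifies the worst case among Hadamard matrices.

\begin{thm}\label{hadamard}
Let $\mu_0<\mu<\bar\mu$.
\begin{enumerate}
\item If $U$ is Hadamard, then $\liminf n^{-1/2}L_n(\mu)\ge J(\mu)$.
\item Let $U$ be the Fourier matrix of an abelian group $\Gamma_n$ of order $n$. Then $n^{-1/2}L_n(\mu)\to J(\mu)$ if and only if the groups $\Gamma_n$ have subgroups of order $(\ell(\mu)+o(1))\sqrt n$.
\end{enumerate}
\end{thm}

For $s=t$, uniqueness forces $u=v=\sqrt\mu$ and $\ell(\mu)=1$, which gives \eqref{example}. The large deviation principle itself needs no restriction on the level.

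\begin{thm}\label{ldp}
Consider either of the following models.
\begin{enumerate}
\item[(A)] An integer $d\ge2$ is fixed, $n=d^{2k}$ with $k\to\infty$, and $U$ is the Fourier matrix of $\Z_n$ for all $k$, or that of $\Z_d^{2k}$ for all $k$. Put $\varphi=\inf_kd^{-k}\Phi_{d^{2k}}$.
\item[(B)] $U$ is the DFT and $n$ runs through the primes. Put $\varphi=\varphi_\infty$.
\end{enumerate}
Then $\Lambda$ satisfies the large deviation principle on $[0,1]$ with speed $\sqrt n$ and rate function
\[I(\lambda)=\begin{cases}
+\infty&\text{if }\lambda<x_+,\\
0&\text{if }\lambda=x_+,\\
\lim_{\mu'\uparrow\mu}\varphi(\mu')&\text{if }\lambda=x(\mu),\ 1<\mu\le\bar\mu.
\end{cases}\]
On $(x_+,1)$ the function $I$ is finite and bounded away from $0$. Moreover, for $\mu_0<\mu<\bar\mu$,
\begin{align}
I(x(\mu))&=J(\mu)&&\text{in model {\rm(A)}, if $s=t$ or $d=6$},\label{rateA}\\
I(x(\mu))&\ge\tfrac12\,3^{3/4}J(\mu)&&\text{in model {\rm(B)}}.\label{rateB}
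\end{align}
\end{thm}

The proofs rest on two propositions. Fix $\gamma\in(0,1)$ and $r=\lceil n^{1-\gamma/3}\rceil$. Let $\Sigma_r$ be the set of vectors of $\mathbb C^N$ with norm at most $1$ and at most $r$ nonzero coordinates. For an $N\times N$ matrix $Y$ and $y\in\R^N$, put
\begin{gather*}
V=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad W_k(y)=V(D_yV)^k,\\
\|Y\|_{[r]}=\sup_{u,v\in\Sigma_r}|\langle u,Yv\rangle|,\qquad \|y\|_\square=\|VD_yV\|_{[r]}.
\end{gather*}
Note that $V=V^*=V^{-1}$, and that $\|\cdot\|_\square$ is a norm dominated by $\|\cdot\|_\infty$. The first proposition, proved in the Appendix, says that sparse vectors do not see a typical configuration.

\begin{prop}\label{rip}
Let $U$ be flat. For each fixed $k\ge1$ and $n$ large,
\[\PP\big(\|W_k(\xi)\|_{[r]}>n^{-\gamma/7}\big)\le1/n.\]
\end{prop}

The second describes $\Lambda$ after an \emph{arbitrary} modification of $r$ coordinates of a typical configuration.

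\begin{prop}\label{outlier}
Let $U$ be flat. There are sets $\mathcal G_n\subset\Omega$ with $\PP(\mathcal G_n)\to1$ and $\sup_{\mathcal G_n}\Lambda\le x_++o(1)$ such that the following holds along any subsequence. Let $\omega=\omega^{(n)}\in\Omega$ differ from a point of $\mathcal G_n$ in at most $r$ coordinates. Let $y=y^{(n)}$ be profiles with $H(y)=o(r)$ and $\|\omega-y\|_\square\to0$, and let $\mu\in(1,\bar\mu]$ be fixed.
\begin{enumerate}
\item If $\Lambda(\omega)\ge x(\mu)$, then $M(y_+)\ge\mu-o(1)$.
\item If $y\ge0$ and $M(y)=\mu$, then $\Lambda(\omega)\to x(\mu)$.
\end{enumerate}
\end{prop}

\begin{rem}
We have $\mu_0=1$ exactly when $(1-2s)(1-2t)\le\sqrt{st(1-s)(1-t)}$. Theorem \ref{hadamard} then covers every level in $(x_+,1)$. Otherwise, for $1<\mu\le\mu_0$, Theorems \ref{general} and \ref{ldp} still apply, but we do not solve the variational problem. We have no closed form for $\varphi_\infty$ either.
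\end{rem}

\begin{rem}
The results also apply to the smallest singular value, for any $0<s<t<1$. If $S\ne\emptyset$ and $T$ are the selected sets, then $U_{S,T}U_{S,T}^*+U_{S,T^c}U_{S,T^c}^*$ is the identity. Hence the smallest eigenvalue of $\mathcal U^{s,t}(\mathcal U^{s,t})^*$ is $1-\Lambda$, with $\Lambda$ taken at the parameters $(s,1-t)$. For these parameters $\mu_0=1$ as soon as $t\le1/2$.
\end{rem}

\section{Proofs}

We use Talagrand's inequality \cite{Tal} several times. For $\mathcal A\subset\Omega$, let
\[d_T(\omega,\mathcal A)=\sup_{\|w\|\le1}\ \min_{\omega'\in\mathcal A}\sum_i|w_i|\one_{\omega_i\ne\omega_i'}.\]
If $\PP(\mathcal A)\ge1/2$, then
\begin{equation}\label{tal}
\PP\big(d_T(\xi,\mathcal A)\ge\tau\big)\le2e^{-\tau^2/4}.
\end{equation}
The Hamming distance from $\omega$ to $\mathcal A$ is at most $\sqrt N\,d_T(\omega,\mathcal A)$. The Euclidean distance from $\omega$ to the convex hull of $\mathcal A$ is at most $Cd_T(\omega,\mathcal A)$.

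\subsection{Proof of Proposition \ref{outlier}}

For fixed $z>1$ and $y\in\R^N$, let $\nu_z(y)$ be the smallest singular value of $zV-D_y=(z-D_yV)V$. For $y=(a,b)$, put $K(y)=D_aUD_bU^*$. Then
\begin{equation}\label{square}
(D_yV)^2=K(y)\oplus U^*K(y)^*U.
\end{equation}
Conjugation by $\mathrm{Id}\oplus(-\mathrm{Id})$ changes the sign of $D_yV$. So if $\theta>0$ is an eigenvalue of $K(y)$, then $\sqrt\theta$ is an eigenvalue of $D_yV$, and
\begin{equation}\label{nu}
\nu_z(y)\le|z-\sqrt\theta|.
\end{equation}

\subsubsection{Two projections}

Let $\omega\in\Omega$, let $P,Q$ be the corresponding projections, and let $\tilde Q=UQU^*$. Then
\[K=K(\omega)=\frac{(P-s)(\tilde Q-t)}{\sqrt{st(1-s)(1-t)}}.\]
This centered product is used in \cite{Kun}, and the following description of its spectrum in \cite{Yang}. By \cite{Hal}, $\mathbb C^n$ is an orthogonal sum of lines and planes invariant under $P$ and $\tilde Q$. On each plane both projections have rank one, and $P\tilde QP$ has an eigenvalue $\lambda\in(0,1)$. There $K$ has determinant $1$ and trace $(\lambda-s-t+2st)/\sqrt{st(1-s)(1-t)}$. On a line, $K$ equals $\bar\mu$ if $P=\tilde Q=1$, and is a real number smaller than $1$ otherwise.

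Consequently every eigenvalue of $K$ is real or has modulus $1$, and $\theta>1$ is an eigenvalue of $K$ if and only if $x(\theta)$ is an eigenvalue of $P\tilde QP$. The blocks are bounded and have size at most $2$. Putting them in triangular form by a unitary change of basis, we get
\begin{equation}\label{powers}
\|K^k\|\le Ck\max\{1,\sr(K)\}^k\qquad(k\ge1).
\end{equation}
For the same reason, for fixed $\mu$ the smallest singular value of $\mu-K$ is at least $c\operatorname{dist}(\mu,\operatorname{spec}K)^2$. Together with \eqref{square} and \eqref{nu}, these facts give, for any sequence $\omega=\omega^{(n)}$,
\begin{equation}\label{equiv1}
\nu_z(\omega)\to0\iff\operatorname{dist}\big(x(z^2),\operatorname{spec}(P\tilde QP)\big)\to0.
\end{equation}

\subsubsection{The typical set}

Let $\mathcal G_n$ be the set of $\omega'\in\Omega$ such that
\[\sr(K(\omega'))\le1+\varepsilon_n\quad\text{and}\quad\|W_k(\omega')\|_{[r]}\le\varepsilon_n\ \text{ for }1\le k\le1/\varepsilon_n.\]
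If $\varepsilon_n\to0$ slowly enough, then $\PP(\mathcal G_n)\to1$ by Lemma \ref{typical}(1) and Proposition \ref{rip}. On $\mathcal G_n$ we have $\Lambda\le x(1+\varepsilon_n)$. By \eqref{square} and \eqref{powers} we also have $\|W_k(\omega')\|\le C(k+1)(1+\varepsilon_n)^{k/2}$ for all $k$. The series
\[(zV-D_{\omega'})^{-1}=\sum_{k\ge0}z^{-k-1}W_k(\omega')\]
therefore shows that, uniformly on $\mathcal G_n$ and for $n$ large,
\begin{equation}\label{resolvent}
\|(zV-D_{\omega'})^{-1}\|\le C,\qquad\|(zV-D_{\omega'})^{-1}-(zV)^{-1}\|_{[r]}\to0.
\end{equation}

\subsubsection{From the configuration to the profile}

Let $\omega$ and $y$ be as in the statement. We claim that for every fixed $z>1$,
\begin{equation}\label{equiv2}
\nu_z(\omega)\to0\iff\nu_z(y)\to0.
\end{equation}
Write $\omega=\omega'+f$, where $\omega'\in\mathcal G_n$ and $f$ has at most $r$ nonzero coordinates. Since $H(y)=o(r)$, trimming $y$ at a level tending to $0$ slowly gives a vector $e$ with at most $r$ nonzero coordinates and $\|y-e\|_\infty\to0$. Then $\nu_z(y)-\nu_z(e)\to0$, and
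\begin{equation}\label{fe}
\|f-e\|_\square\le\|\omega-y\|_\square+\|\omega'\|_\square+\|y-e\|_\infty\to0.
\end{equation}
Put $D=D_f$ and $E=D_e$.

We first compare $\omega$ with $f$. Let $B_1,B_2$ be the matrices $zV-D_{\omega'}$ and $zV$, in either order. By \eqref{resolvent}, they are bounded with bounded inverses, and $\|D(B_1^{-1}-B_2^{-1})D\|\to0$. Suppose that $\|\psi\|=1$ and $(B_1-D)\psi=o(1)$. Then $\psi=B_1^{-1}D\psi+o(1)$, so $\psi'=B_2^{-1}D\psi$ has norm at least $c$, and
\[(B_2-D)\psi'=D\psi-DB_2^{-1}D\psi=D(B_1^{-1}-B_2^{-1})D\psi+o(1)=o(1).\]
Thus $\nu_z(\omega)\to0$ if and only if $\nu_z(f)\to0$.

Next we compare $f$ with $e$. Suppose that $\|\psi\|=1$ and $(zV-D)\psi=o(1)$, so that $z\psi=VD\psi+o(1)$. For $Y\in\{D,E\}$, \eqref{fe} gives
\[YV(D-E)\psi=z^{-1}YV(D-E)VD\psi+o(1)=o(1).\]
Hence $\psi'=VE\psi$ satisfies $Y\psi'=zY\psi+o(1)$. With $Y=D$ we get $\|D\psi'\|\to z^2$, so $\|\psi'\|\ge c$. With $Y=E$ we get $(zV-E)\psi'=zE\psi-E\psi'=o(1)$. The roles of $f$ and $e$ are symmetric, and \eqref{equiv2} follows.

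\subsubsection{Removing the negative part}

We claim that for profiles $y=(a,b)$,
\begin{equation}\label{positive}
\nu_z(y)\to0\ \Longrightarrow\ M(y_+)\ge z^2-o(1).
\end{equation}
Take a unit vector $(\phi_1,\phi_2)$ with $zU\phi_2=D_a\phi_1+o(1)$ and $zU^*\phi_1=D_b\phi_2+o(1)$. Put
\[\beta=\sqrt{m_s/m_t},\qquad A=\frac\beta zD_a,\qquad B=\frac1{\beta z}UD_bU^*,\qquad\psi=\phi_1+\beta U\phi_2.\]
Both $A$ and $B$ are bounded below by $-\bar\mu^{-1/2}>-1$, and
\[\psi=(1+A)\phi_1+o(1)=(1+B)\beta U\phi_2+o(1).\]
So $\|\psi\|\ge c$, and the Hermitian matrix $Z=(1+A)^{-1}+(1+B)^{-1}-1$ satisfies $Z\psi=o(1)$.

Suppose that $\|A_+^{1/2}B_+^{1/2}\|^2=M(y_+)/z^2\le1-\delta$ along a subsequence, with $\delta>0$. For a small fixed $\eta>0$ we then have $\|B_+^{1/2}(A_++\eta)B_+^{1/2}\|\le1$, that is, $B_+\le(A_++\eta)^{-1}$. Inversion reverses the order of positive matrices, so
\[(1+B)^{-1}\ge(1+B_+)^{-1}\ge1-(1+\eta+A_+)^{-1}.\]
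It follows that $Z\ge(1+A_+)^{-1}-(1+\eta+A_+)^{-1}\ge c\eta$. This contradiction proves \eqref{positive}.

\subsubsection{Conclusion}

Under the assumption of (1), every subsequence has a further subsequence along which $\Lambda(\omega)\to x(z^2)$ for some $z\ge\sqrt\mu$. Then \eqref{equiv1}, \eqref{equiv2} and \eqref{positive} give (1).

Under the assumption of (2), $\mu$ is an eigenvalue of $K(y)$, so $\nu_{\sqrt\mu}(y)=0$ by \eqref{nu}. By \eqref{equiv2} and \eqref{equiv1}, $\liminf\Lambda(\omega)\ge x(\mu)$. Part (1), applied along subsequences, gives $\limsup\Lambda(\omega)\le x(\mu)$. \qed

\subsection{Proof of Theorem \ref{general}}

Let $\mathcal B_n$ be the set of points of $\Omega$ at Hamming distance more than $r$ from $\mathcal G_n$. By \eqref{tal},
\begin{equation}\label{bad}
\PP(\mathcal B_n)\le2\exp\big(-n^{1-2\gamma/3}/8\big).
\end{equation}
Proposition \ref{rip} with $k=1$ gives $\E\|\xi\|_\square\le Cn^{-\gamma/7}$. Let $\sigma$ be an independent vector of uniform signs. By the contraction principle, Jensen's inequality and symmetrization \cite[Ch.~4 and 6]{LT},
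\[\min_i\E|\xi_i|\cdot\E\|\sigma\|_\square\le\E\|(\sigma_i\xi_i)_i\|_\square\le2\E\|\xi\|_\square.\]
By symmetrization and contraction again, every vector $\zeta$ with independent centered coordinates satisfies
\begin{equation}\label{width}
\E\|\zeta\|_\square\le2\,\E\|\zeta\|_\infty\,\E\|\sigma\|_\square\le Cn^{-\gamma/7}\,\E\|\zeta\|_\infty.
\end{equation}

(1) Let $\mathcal E=\{\Lambda\ge x(\mu)\}$ and $L=L_n(\mu)$. We may restrict attention to those $n$ for which $L\le n^{1-\gamma}$. Since $\mathcal E\cap\mathcal G_n=\emptyset$ for $n$ large, $L\to\infty$. Let $g$ be a standard Gaussian vector of $\R^N$, and define $\delta>0$ and the convex set $\mathcal K$ by
\[\delta^2=\E\|g\|_\square+\E\|\xi\|_\square,\qquad\mathcal K=\{y\in\R^N:\|y\|_\square\le\delta\}.\]
By \eqref{width}, $\delta\to0$, and by Markov's inequality $\PP(\xi\in\mathcal K)\ge1/2$. By \eqref{tal}, with probability at least $1-2e^{-2L}$ the vector $\xi$ lies within Euclidean distance $R=C\sqrt L$ of $\mathcal K$.

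The dual Sudakov inequality \cite[Sec.~3.3]{LT} states that a Euclidean ball of radius $R$ can be covered by at most $\exp\big(CR^2(\E\|g\|_\square)^2/\delta^2\big)$ translates of $\mathcal K$. This number is $e^{o(L)}$. In view of \eqref{bad}, there is therefore a translate $\mathcal K'$ of $2\mathcal K$ such that $\mathcal E'=(\mathcal E\cap\mathcal K')\setminus\mathcal B_n$ satisfies
\[\PP(\mathcal E')\ge e^{-(1+o(1))L}.\]
Let $y=\E[\xi\mid\mathcal E']$. The relative entropy of $\PP(\cdot\mid\mathcal E')$ with respect to the product measure $\PP$ dominates the sum of those of its marginals. Thus
\[H(y)\le-\log\PP(\mathcal E')\le(1+o(1))L=o(r).\]
By convexity $y\in\mathcal K'$, so any $\omega\in\mathcal E'$ has $\|\omega-y\|_\square\le4\delta$. Proposition \ref{outlier}(1) yields $M(y_+)\ge\mu'$ for $n$ large, whence
\[\Phi_n(\mu')\le H(y_+)\le H(y)\le(1+o(1))L.\]

(2) Let $y$ be a minimizer for $\Phi_n(\mu)$, and let $\mathbb Q$ be the product measure with mean $y$. For every event $\mathcal A$, the entropy inequality gives
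\begin{equation}\label{entropy}
\mathbb Q(\mathcal A)\log\frac1{\PP(\mathcal A)}\le\Phi_n(\mu)+\log2.
\end{equation}
With \eqref{bad}, this shows that $\mathbb Q(\mathcal B_n)\to0$. By \eqref{width}, $\E_{\mathbb Q}\|\xi-y\|_\square\le Cn^{-\gamma/7}$. Hence the event
\[\mathcal A=\{\omega\notin\mathcal B_n:\ \|\omega-y\|_\square\le n^{-\gamma/8}\}\]
has $\mathbb Q(\mathcal A)\to1$. Proposition \ref{outlier}(2) applies to every sequence of points of $\mathcal A$, so $\Lambda\to x(\mu)$ uniformly on $\mathcal A$. It remains to apply \eqref{entropy} to $\mathcal A$, noting that $\Phi_n(\mu)\to\infty$ by \eqref{floor}. \qed

\subsection{Proof of Theorem \ref{hadamard}}

From now on Theorem \ref{general} is applied with $\gamma=1/4$. The idea is to bound the entropies from below by a power function that touches them at the right place.

\begin{lem}\label{calc}
Let $\mu_0<\mu<\bar\mu$. There are $\rho>2$, $u\in(0,m_s)$ and $v\in(0,m_t)$, depending continuously on $\mu$, with the following properties: $uv=\mu$, the point $u$ is the unique minimizer of $h_s(w)/w^\rho$ on $(0,m_s]$, and $v$ is the unique minimizer of $h_t(w)/w^\rho$ on $(0,m_t]$.
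\end{lem}

\begin{proof}
We have $h_s''(w)=(1+\alpha_sw-w^2)^{-1}$. The derivative of $h_s(w)/w^\rho$ has the sign of $g(w)=wh_s'(w)-\rho h_s(w)$. Now $g(0)=g'(0)=0$, $g(w)\to+\infty$ as $w\to m_s$, and
\[g''(w)=h_s''(w)^2\big[\rho w^2-(\rho-1)\alpha_sw-(\rho-2)\big].\]
If $\rho>2$, or if $\rho=2$ and $\alpha_s>0$, the bracket is first negative and then positive on $(0,\infty)$. So $g$ is first negative and then positive on $(0,m_s)$, with a single zero $u_s(\rho)$. For $\rho=2$ and $\alpha_s>0$, substitution shows that this zero is $\alpha_s$, which corresponds to $p=1-s$. For $\rho=2$ and $\alpha_s\le0$, we have $g>0$.

Hence $wh_s'(w)/h_s(w)$ is a continuous bijection from $((\alpha_s)_+,m_s)$ onto $(2,\infty)$, with inverse $u_s$. It is increasing because it tends to $\infty$ at $m_s$. As $\rho$ runs over $(2,\infty)$, the product $u_s(\rho)u_t(\rho)$ increases continuously from $(\alpha_s)_+(\alpha_t)_+\le\mu_0$ to $\bar\mu$, and so takes the value $\mu$ exactly once.
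\end{proof}

Put $c_1=h_s(u)/u^\rho$ and $c_2=h_t(v)/v^\rho$. By the lemma, $(u,v)$ is the unique minimizer in the definition of $J(\mu)$, and $J(\mu)=2\sqrt{c_1c_2\mu^\rho}$.

\subsubsection{The universal bound}

Let $1/p=1/2+1/(2\rho)$ and $1/p'=1/2-1/(2\rho)$. By the Riesz--Thorin theorem, a Hadamard matrix satisfies the Hausdorff--Young inequality $\|U\|_{\ell^p\to\ell^{p'}}\le n^{-1/(2\rho)}$. H\"older's inequality, applied on each side of $U$, gives
\begin{equation}\label{HY}
M(a,b)^\rho\le\frac1n\sum_ia_i^\rho\sum_jb_j^\rho.
\end{equation}
Therefore every profile $y\ge0$ satisfies
\begin{equation}\label{chain}
\begin{aligned}
H(y)\ge c_1\sum_ia_i^\rho+c_2\sum_jb_j^\rho
&\ge2\Big(c_1c_2\sum_ia_i^\rho\sum_jb_j^\rho\Big)^{1/2}\\
&\ge J(\mu)\Big(\frac{M(y)}\mu\Big)^{\rho/2}\sqrt n.
\end{aligned}
\end{equation}
Part (1) follows from Theorem \ref{general}(1) on letting $\mu'\uparrow\mu$.

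\subsubsection{Subgroups are sufficient}

Let $\Delta$ be a subgroup of order $(\ell+o(1))\sqrt n$, where $\ell=\ell(\mu)$, and let $\Delta^\perp$ be its annihilator. The block of $F$ indexed by $\Delta\times\Delta^\perp$ has $n$ entries, all equal to $n^{-1/2}$, so its norm is $1$. For $u\le u'\le m_s$, the profile $(u'\one_\Delta,v\one_{\Delta^\perp})$ thus gives
\begin{equation}\label{comb}
\limsup n^{-1/2}\Phi_n(u'v)\le\ell\,h_s(u')+h_t(v)/\ell.
\end{equation}
For $u'>u$, Theorem \ref{general}(2) gives $L_n(\mu)\le(1+o(1))\Phi_n(u'v)$. As $u'\downarrow u$, the right side of \eqref{comb} tends to $J(\mu)$.

\subsubsection{Subgroups are necessary}

For $S,S'\subset\Gamma_n$, define the additive energy $\mathsf E(S,S')=\sum_g|S\cap(S'+g)|^2$. If $0\le b\le\one_T$, the entries of $FD_bF^*$ have the form $\phi(g-g')$, with $|\phi|\le|T|/n$ and $\sum|\phi|^2\le|T|/n$. Bounding the operator norm by the Frobenius norm and using the Cauchy--Schwarz inequality, we get
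\begin{equation}\label{energy}
\|\one_SFD_bF^*\one_{S'}\|^4\le\Big(\sum_g|S\cap(S'+g)|\,|\phi(g)|^2\Big)^2\le\mathsf E(S,S')\,\frac{|T|^3}{n^3}.
\end{equation}

Assume that $n^{-1/2}L_n(\mu)\to J(\mu)$. By Theorem \ref{general}(1) and a diagonal argument, there are profiles $y\ge0$ with $M(y)\ge\mu-o(1)$ and $H(y)\le(J(\mu)+o(1))\sqrt n$. All inequalities in \eqref{chain} are then equalities up to $o(\sqrt n)$. In particular,
\[\sum_i\big(h_s(a_i)-c_1a_i^\rho\big)=o(\sqrt n),\qquad c_1\sum_ia_i^\rho=\big(\tfrac12J(\mu)+o(1)\big)\sqrt n.\]
Since $\rho>2$, the ratio $h_s(w)/w^\rho$ tends to $\infty$ at $0$. So for each $\eta>0$ there is $c_\eta>0$ with $h_s(w)-c_1w^\rho\ge c_\eta w^\rho$ whenever $w\in[0,m_s]$ and $|w-u|>\eta$. If $\eta_n\to0$ slowly, the set $S=\{i:|a_i-u|\le\eta_n\}$ therefore satisfies
\[\sum_{i\notin S}a_i^\rho=o(\sqrt n),\qquad|S|\sim\ell\sqrt n.\]
In the same way $b$ yields a set $T$ with $|T|\sim\sqrt n/\ell$. By subadditivity and \eqref{HY}, $M(a\one_S,b\one_T)\ge\mu-o(1)$, so that $\|\one_SF\one_T\|\to1$. Now \eqref{energy} gives $\mathsf E(S,S)\ge(1-\delta^2)|S|^3$ with $0<\delta\to0$.

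The end of the argument is classical and goes back to Fournier \cite{Fou}. The function $f(g)=|S\cap(S+g)|/|S|$ satisfies $\sum f=|S|$ and $\sum f(1-f)\le\delta^2|S|$, and $1-f$ is even and subadditive. The sets $Z_j=\{f\ge1-j\delta\}$ thus satisfy
\[|Z_1|\ge(1-\delta)|S|,\qquad|Z_5|\le\frac{|S|}{1-5\delta},\qquad Z_i+Z_j\subset Z_{i+j}.\]
Let $\Delta=Z_1+Z_1=Z_1-Z_1$. If $g\in\Delta+\Delta$, then $Z_1$ and $g+Z_1$ both lie in $Z_5$. For $n$ large they must meet, so $g\in\Delta$. Hence $\Delta$ is a subgroup, and $Z_1\subset\Delta\subset Z_5$ gives $|\Delta|\sim\ell\sqrt n$. \qed

\subsection{Proof of Theorem \ref{ldp}}

We show below that in both models, for $1<\mu'<\mu<\bar\mu$,
\begin{equation}\label{sandwich}
\limsup n^{-1/2}\Phi_n(\mu')\le\varphi(\mu),\qquad\liminf n^{-1/2}\Phi_n(\mu)\ge\varphi(\mu').
\end{equation}

\subsubsection{Deduction of the large deviation principle}

By Lemma \ref{moments} and \eqref{square}, $n^{-1}\E\Tr K(\xi)^k\to0$ for each $k\ge1$. Theorem 1.5 of \cite{Kun} states that the mean spectral distribution of $P\tilde QP$ then converges to the MANOVA law with parameters $(s,t)$, whose right edge is $x_+$. So for small $\varepsilon>0$, the number of eigenvalues above $x_+-\varepsilon$ has mean at least $cn$. Changing one coordinate of $\xi$ perturbs $PUQ$ by a matrix of rank at most one, and hence changes this number by at most one. The bounded differences inequality gives
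\[\PP(\Lambda\le x_+-\varepsilon)\le e^{-cn}.\]

By \eqref{sandwich} and Theorem \ref{general}(1), $\liminf n^{-1/2}L_n(\mu)\ge I(x(\mu))$ for all $\mu\in(1,\bar\mu]$. These two estimates give the upper bound for closed sets. By \eqref{floor} and \eqref{sandwich}, $I\ge c$ on $(x_+,1]$, so $\Lambda\to x_+$ in probability. This is the lower bound at $x_+$. An open set containing $x(\mu)$, $\mu>1$, contains a neighborhood of $x(\mu')$ for some $\mu'\in(1,\mu)$. By Theorem \ref{general}(2) and \eqref{sandwich}, its probability is at least $\exp\big(-(I(x(\mu))+o(1))\sqrt n\big)$. Finally, $I$ is lower semicontinuous because it is nondecreasing and left continuous on $[x_+,1]$, and it is finite on $(x_+,1)$ because $\varphi$ is finite on $(1,\bar\mu)$.

\subsubsection{Model {\rm(A)}}

Let $\Gamma'$ and $\Gamma$ be the groups of orders $d^{2k}$ and $d^{2k+2}$. There are subgroups $\Delta_1\subset\Delta_2\subset\Gamma$ with $|\Delta_1|=[\Gamma:\Delta_2]=d$ and $\Delta_2/\Delta_1\simeq\Gamma'$. The block $\Delta_2\times\Delta_1^\perp$ of the Fourier matrix of $\Gamma$ is the tensor product of the Fourier matrix of $\Gamma'$ with the $d\times d$ matrix whose entries are all $1/d$. Repeating each coordinate of a profile $d$ times in this block preserves $M$ and multiplies $H$ by $d$. So $d^{-k}\Phi_{d^{2k}}$ decreases to $\varphi$, which proves \eqref{sandwich}.

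An abelian group of order $n$ has subgroups of every order dividing $n$. Hence there are subgroups of order $(\ell(\mu)+o(1))\sqrt n$ if $s=t$, since then $\ell=1$. The same holds if $d=6$, since $\{2^i3^j:i,j\in\Z\}$ is dense in $(0,\infty)$. In both cases \eqref{chain} and \eqref{comb} give $\varphi=J$ on $(\mu_0,\bar\mu)$. As $J$ is continuous there, \eqref{rateA} follows.

\subsubsection{Model {\rm(B)}: comparison with the continuum}

Given $q\ge1$, put $\lambda=\sqrt{q/n}$. For a row index $i\in\Z_n$, write $qi=kn+i'$ with $-n/2<i'\le n/2$; the integer $k$ is well defined modulo $q$. Represent a column index by an integer $j\in(-n/2,n/2]$. Attach to $i$ and $j$ the points
\[\Big(\frac{i'}{\sqrt{nq}},\,k\Big)\quad\text{and}\quad\Big(\frac j{\sqrt{nq}},\,j\bmod q\Big)\]
of $\R\times\Z_q$. Since $ij/n=kj/q+i'j/(nq)$, the kernel of $\mathcal F_q$ at this pair of points equals $\sqrt nF_{ij}$. In each copy of $\R$, the row points form a progression of step $\lambda$ filling $(-\frac1{2\lambda},\frac1{2\lambda}]$, and so do the column points. The intervals of length $\lambda$ centered at these points, which we call cells, have measure $n^{-1/2}$.

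A profile $y=(a,b)\ge0$ thus defines step functions $\tilde a,\tilde b$, constant on cells, with
\[\int h_s(\tilde a)+\int h_t(\tilde b)=n^{-1/2}H(y).\]
Suppose that $|i'|\le\eta n$ on the support $S$ of $a$, and $|j|\le\eta n$ on the support $T$ of $b$. On each relevant product of two cells, the kernel differs from its central value by at most $C(\eta+\lambda^2)$. Freezing it at this value gives an operator of norm $M(y)^{1/2}$. Estimating the difference in Hilbert--Schmidt norm, we obtain
\begin{equation}\label{transfer}
\Big|\,\|\tilde a^{1/2}\mathcal F_q\tilde b^{1/2}\|-M(y)^{1/2}\Big|\le C\Big(\eta+\frac qn\Big)\sqrt{\frac{|S||T|}n}.
\end{equation}

Fix $q$ and a pair of step functions admissible for $\varphi_\infty(\mu)$, and let $y$ be given by their values at the above points. Then $\tilde a,\tilde b$ are supported in a fixed compact set and agree with the given functions outside a set of measure $o(1)$. Also $\eta=O(n^{-1/2})$ and $|S|,|T|=O(\sqrt n)$. By \eqref{transfer}, $M(y)\ge\mu-o(1)$, which proves the first half of \eqref{sandwich}.

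\subsubsection{Model {\rm(B)}: rectification}

For the second half, take minimizers $(a,b)$ for $\Phi_n(\mu)$ along a sequence of primes realizing the $\liminf$, which is finite by the first half. Fix $0<\varepsilon<(\mu-\mu')/4$. After trimming, we may assume that $M(a,b)\ge\mu-\varepsilon$ and that the supports $S,T$ have size $O(\sqrt n)$. We next reduce to sets with few differences, by a decomposition of the kind used by Green and Sisask \cite{GS}.

The Balog--Szemer\'edi--Gowers theorem \cite[Sec.~2.5]{TV} states that if $\mathsf E(A,A)\ge\theta|A|^3$, then some $A'\subset A$ has $|A'|\ge c_\theta|A|$ and $|A'-A'|\le C_\theta|A'|$. Fix $\delta>0$, and remove such subsets from $S$ as long as the remainder has energy larger than $\delta n^{3/2}$. Each step removes at least $c\sqrt n$ points. We get a partition $S=S_0\cup S_1\cup\dots\cup S_m$ with
\[m=O(1),\qquad\mathsf E(S_0,S_0)\le\delta n^{3/2},\qquad|S_i-S_i|=O(\sqrt n)\quad(i\ge1).\]

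Suppose that $\mathsf E(S_i,S_j)\ge cn^{3/2}$ along a subsequence, for some distinct $i,j\ge1$. Then some set $Z=S_i\cap(S_j+g)$ has at least $c\sqrt n$ points, and Ruzsa's triangle inequality gives
\[|Z|\,|S_i-S_j|\le|S_i-Z|\,|Z-S_j|\le|S_i-S_i|\,|S_j-S_j|=O(n).\]
So $S_i\cup S_j$ also has $O(\sqrt n)$ differences, and we merge the two sets. After finitely many extractions and mergers, $\mathsf E(S_i,S_j)=o(n^{3/2})$ for all distinct $i,j\ge1$.

By \eqref{energy}, the corresponding off-diagonal blocks of $D_a^{1/2}FD_bF^*D_a^{1/2}$ tend to $0$, and $M(a\one_{S_0},b)\le C\delta^{1/4}$ with $C$ independent of $\delta$. Hence
\[M(a,b)\le C\delta^{1/4}+\max_{i\ge1}M(a\one_{S_i},b)+o(1).\]
Choose $\delta$ small, restrict $a$ to the best set $S_i$, and then treat $b$ in the same way. We obtain profiles of no larger entropy with $M(a,b)\ge\mu-3\varepsilon$, whose supports, still denoted by $S,T$, have $O(\sqrt n)$ differences. By \eqref{frob}, $|S|,|T|\ge c\sqrt n$.

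We now use that $n$ is prime. By Green and Ruzsa \cite[Th.~1.2]{GR}, if $A\subset\Z_n$ has $|A|=\theta n$ and $|A-A|\le K|A|$, with $\theta\le(16K)^{-12K^2}$, then $A$ lies in an arithmetic progression with at most $1+12\,\theta^{1/(4K^2)}\sqrt{\log(1/\theta)}\,n$ terms. So $S$ and $T$ lie in progressions of length $o(n)$.

Neither $M$ nor $H$ changes if $a$ or $b$ is translated, or if the row and column indices are multiplied by mutually inverse residues. We may therefore assume that, modulo $n$,
\[T\subset[0,\eta^2n],\qquad q_0S\subset[0,\eta^2n],\]
where $q_0\not\equiv0$ and $n^{-1/2}\le\eta\to0$. By Dirichlet's approximation theorem, there is an integer $1\le l\le1/\eta$ such that $lq_0\equiv\pm q$ with $0\le q\le\eta n$. Here $q\ne0$ because $n$ is prime. For this $q$ we have $|i'|\le\eta n$ on $S$, so the right side of \eqref{transfer} tends to $0$. For $n$ large, $(\tilde a,\tilde b)$ is then admissible for $\varphi_\infty(\mu')$, and $\varphi_\infty(\mu')\le n^{-1/2}\Phi_n(\mu)$. This completes the proof of \eqref{sandwich}.

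\subsubsection{Model {\rm(B)}: the gain}

Let $\rho$ and $p$ be as in the proof of \eqref{HY}. By Beckner's theorem \cite{Bec}, the Fourier transform from $L^p(\R)$ to $L^{p'}(\R)$ has norm $A_p=(p^{1/p}/p'^{1/p'})^{1/2}$. On $\Z_q$ with its self-dual measure the norm is at most $1$. By Minkowski's integral inequality, $\|\mathcal F_q\|_{L^p\to L^{p'}}\le A_p$. As in \eqref{HY},
\[\|a^{1/2}\mathcal F_qb^{1/2}\|^{2\rho}\le A_p^{2\rho}\int a^\rho\int b^\rho,\qquad
A_p^{2\rho}=\frac{2\rho\,(\rho-1)^{(\rho-1)/2}}{(\rho+1)^{(\rho+1)/2}}.\]
The logarithmic derivative of the last expression is $1/\rho-\operatorname{artanh}(1/\rho)<0$. It is thus at most its value $4\cdot3^{-3/2}$ at $\rho=2$. Repeating \eqref{chain}, we get
\[\varphi_\infty(\mu')\ge\tfrac12\,3^{3/4}J(\mu)(\mu'/\mu)^{\rho/2},\]
and \eqref{rateB} follows on letting $\mu'\uparrow\mu$. \qed

\section{Moments}

This section is independent of Sec.~4. Instead of expanding traces, we let the random matrix act on vector-valued polynomials of low degree. This point of view is developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang in \cite{BKNPW}. The only property of $U$ that enters, besides unitarity, is the Donoho--Stark bound \cite{DS} on small submatrices. Write $X=D_\xi$, $W_k=W_k(\xi)$ and $\alpha=\max\{|\alpha_s|,|\alpha_t|\}$.

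\begin{lem}\label{moments}
Let $v\in\mathbb C^N$ be a unit vector, and let $k\ge1$ satisfy $(1+\alpha)k^3\kappa\le1$. Then
\[\E\|W_kv\|^2\le9,\qquad\|\E W_kv\|\le k^2\kappa,\qquad\max_i\E|(W_kv)_i|^2\le9k^4\kappa^2.\]
\end{lem}

\begin{proof}
We work in $L^2(\Omega;\mathbb C^N)$, with norm $\|\cdot\|_{L^2}$. The monomials $\xi_S=\prod_{i\in S}\xi_i$ form an orthonormal basis of $L^2(\Omega)$, so each element is $f=\sum_Sf_S\xi_S$ with $f_S\in\mathbb C^N$. Consider the orthogonal projection
\[\Pi f=\sum_S(\one_Sf_S)\,\xi_S,\qquad\Pi^\perp=1-\Pi.\]
Write the $i$th coordinate of $f$ as $g_i+\xi_ig_i'$, where $g_i,g_i'$ do not depend on $\xi_i$. Then $(\Pi f)_i=\xi_ig_i'$. We have $\xi_i^2=1+\alpha_{(i)}\xi_i$ with $\alpha_{(i)}\in\{\alpha_s,\alpha_t\}$, so $(Xf)_i=g_i'+\xi_i(g_i+\alpha_{(i)}g_i')$. Therefore
\begin{equation}\label{fock1}
\|\Pi^\perp Xf\|_{L^2}=\|\Pi f\|_{L^2},\qquad\|\Pi Xf\|_{L^2}\le\|\Pi^\perp f\|_{L^2}+\alpha\|\Pi f\|_{L^2}.
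\end{equation}
On the other hand $\|\one_SV\one_S\|\le|S|\kappa$. So if $f$ has degree at most $j$,
\begin{equation}\label{fock2}
\|\Pi V\Pi f\|_{L^2}\le j\kappa\|\Pi f\|_{L^2}.
\end{equation}

The vector $f^j=(XV)^jv$ has degree at most $j$. Let $p_j=\|\Pi f^j\|_{L^2}$ and $q_j=\|\Pi^\perp f^j\|_{L^2}$. Then $p_1=1$ and $q_1=0$, and \eqref{fock1} and \eqref{fock2} give
\[q_{j+1}=\|\Pi Vf^j\|_{L^2}\le j\kappa p_j+q_j,\qquad p_{j+1}\le p_j+q_j+\alpha q_{j+1}.\]
Let $l\le k$ and assume that $p_j\le2$ for all $j<l$. Then $q_j\le j^2\kappa$ for $j\le l$, and so $p_l\le1+(1+\alpha)l^3\kappa\le2$. By induction, $p_k\le2$ and $q_k\le k^2\kappa\le1$.

Since $W_kv=Vf^k$, the first bound follows. The second holds because $\E\Pi f^k=0$. For the third, the Cauchy--Schwarz inequality gives
\[\E|(V\Pi f^k)_i|^2=\sum_S\Big|\sum_{j\in S}V_{ij}(f^k_S)_j\Big|^2\le k\kappa^2p_k^2.\]
Thus the $L^2$ norm of $(Vf^k)_i$ is at most $2\sqrt k\,\kappa+q_k\le3k^2\kappa$.
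\end{proof}

\begin{lem}\label{typical}
Let $U$ be flat and let $\varepsilon>0$.
\begin{enumerate}
\item $\PP\big(\sr(K(\xi))>1+\varepsilon\big)\to0$.
\item For each fixed $k\ge1$, $\ \sup_{w\in\mathbb C^N}\PP\big(\|W_kw\|_\infty>n^{-1/2+\varepsilon}\|w\|\big)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Take $k=\lceil\log^2n\rceil$. By \eqref{square}, $\sr(K(\xi))^k=\sr\big((XV)^k\big)^2$, which is at most the squared Frobenius norm of $W_k$. By Lemma \ref{moments} the latter has mean at most $9N$, and Markov's inequality concludes.

(2) Each coordinate of $W_kw$ is a polynomial of degree at most $k$ in $\xi$. By hypercontractivity \cite[Ch.~10]{OD}, its $L^p$ norm is at most $C(p,k,s,t)$ times its $L^2$ norm, which is at most $n^{-1/2+o(1)}\|w\|$. Use Markov's inequality with a fixed $p>2+1/\varepsilon$, and a union bound over the coordinates.
\end{proof}

\section{Appendix: Proof of Proposition \ref{rip}}

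The case $k=1$ is essentially the restricted isometry theorem of Rudelson and Vershynin \cite{RV}, and we follow their chaining scheme. Products with independent diagonal factors were studied by Ailon and Rauhut \cite{AR}. Here the same diagonal matrix is repeated, and we control the increments with \eqref{tal}.

Fix $\varepsilon=\gamma/100$ and $\beta=n^{-1/2+\varepsilon}$, and put $|w|_*=\sqrt N\,\|Vw\|_\infty$. Note that $\|w\|\le|w|_*$.

\subsection{One increment}

Let $\|w\|\le2$, and let $\mathcal A_w$ be the set of $\omega'\in\Omega$ such that $\|W_l(\omega')w\|_\infty\le\beta\|w\|$ for $1\le l\le k$. By Lemma \ref{typical}(2), $\PP(\mathcal A_w)\ge1/2$ for $n$ large, uniformly in $w$. For $\omega'\in\mathcal A_w$ and $u\in\Sigma_r$,
\[|\langle u,W_k(\omega')w\rangle|\le2\beta\sqrt r,\qquad\|W_l(\omega')w\|_\infty\le\beta|w|_*\quad(0\le l\le k).\]
For any $\omega\in\Omega$, we have the telescoping identity
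\[W_k(\omega)-W_k(\omega')=\sum_{l=0}^{k-1}W_{k-1-l}(\omega)\,D_{\omega-\omega'}\,W_l(\omega').\]
The matrices $W_l(\omega)$ are Hermitian, so
\[|\langle u,W_k(\omega)w\rangle|\le2\beta\sqrt r+\beta|w|_*\sum_i\theta_i\one_{\omega_i\ne\omega'_i},\qquad\theta_i=\sum_{l=0}^{k-1}|(W_l(\omega)u)_i|.\]
The vector $\theta$ has norm at most $C$ and does not depend on $\omega'$. Minimizing over $\omega'\in\mathcal A_w$, we obtain
\begin{equation}\label{increment}
\sup_{u\in\Sigma_r}|\langle u,W_k(\omega)w\rangle|\le C\beta\big(\sqrt r+|w|_*\,d_T(\omega,\mathcal A_w)\big).
\end{equation}

\subsection{Nets}

Let $\delta_j=2^{-j}\kappa\sqrt{rN}$, so that $|v|_*\le\delta_0$ on $\Sigma_r$. We use Maurey's empirical method. Let $(e_i)$ be the canonical basis. Each $v\in\Sigma_r$ is the mean of a random vector with values in the $4N$ points $\pm\sqrt{2r}\,e_i$, $\pm\ii\sqrt{2r}\,e_i$. The images of these points under $V$ have coordinates of modulus at most $\sqrt{2r}\,\kappa$. By Hoeffding's inequality and a union bound, with positive probability the average of $m$ independent copies is within $C\delta_0\sqrt{(\log N)/m}$ of $v$ for $|\cdot|_*$. There are at most $(4N)^m$ such averages.

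Taking $m=\lceil C4^j\log N\rceil$, we cover $\Sigma_r$ by balls of radius $\delta_j/2$. Pick a point of $\Sigma_r$ in each ball that meets it. This gives $\delta_j$-nets $\mathcal N_j\subset\Sigma_r$ for $|\cdot|_*$ with
\[\log|\mathcal N_j|\le C4^j\log^2N,\qquad\mathcal N_0=\{0\}.\]

\subsection{Chaining}

Let $j_0=\lceil2\log_2N\rceil$, so that $\delta_{j_0}\le1/N$. By \eqref{tal} and a union bound, if $C'$ is large enough, then with probability at least $1-1/n$,
\[d_T(\xi,\mathcal A_w)\le C'2^j\log N\qquad\text{for all }1\le j\le j_0\text{ and }w\in\mathcal N_j-\mathcal N_{j-1}.\]
Given $v\in\Sigma_r$, choose $v_j\in\mathcal N_j$ with $|v-v_j|_*\le\delta_j$. Then $\|v_j-v_{j-1}\|\le2$, $|v_j-v_{j-1}|_*\le3\delta_j$ and $\|v-v_{j_0}\|\le1/N$. Summing \eqref{increment} over $j$, we find on this event
\[\|W_k(\xi)\|_{[r]}\le Cj_0\beta\big(\sqrt r+\delta_0\log N\big)+\frac CN\le n^{-\gamma/6+\varepsilon+o(1)}.\]
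This is smaller than $n^{-\gamma/7}$ for $n$ large. \qed

\end{document}
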